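# Minimax-Optimal Contextual Bayesian Optimization with Time-Average Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the online tuning of a control system whose objective and constraints are unknown functions of the control parameters and of an adversarial context. For Matérn kernels of smoothness $\nu$ in joint dimension $d$, primal-dual contextual Bayesian optimization is known to achieve regret $\tilde O(T^{(2\nu+3d)/(4\nu+2d)})$ with zero time-average violation, provided that $\nu>d/2$. We give an algorithm that has zero time-average violation for every $\nu>0$. Its regret is optimal, up to logarithms, in both the horizon and the Slater margin, and it does not need to know that margin. We also determine the optimal regret when negative regret terms may not offset positive ones. The constraints then have a polynomially larger cost, which has no unconstrained counterpart. Both upper bounds allow adaptive contexts, and the matching lower bounds use deterministic ones.

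## I. Introduction

The parameters of a controller often have to be tuned while the plant runs. Cost and constraint values are available only through noisy experiments, and they depend on external conditions such as weather or prices.

Bayesian optimization addresses such problems with kernel surrogates. Safe methods sample only points certified to be feasible [2]. Primal-dual and optimistic methods tolerate violations and bound their sum [3]–[5]. External conditions can be modeled as contexts, which are observed before each decision [6].

Xu, Jiang, Svetozarevic and Jones [1] combined contexts with time-average constraints. Their main theorem gives regret $O(\sum_i\gamma_{i,T}\sqrt T)$ and zero time-average violation, where $\gamma_{i,T}$ is the maximum information gain of the $i$-th function. It requires a known Slater margin and $\gamma_{i,T}=o(\sqrt T)$ for the constraints. For linear and squared exponential kernels the regret is $\tilde O(\sqrt T)$. For Matérn kernels the exponent is larger, and the theorem does not apply when $\nu\le d/2$.

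More is known without constraints. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable with finitely many actions and contexts fixed in advance [7], and domain partitioning improves the bounds for Matérn kernels [8], [9]. The rate $\sqrt{T\gamma_T}$ is nearly optimal without contexts [10]. For unconstrained reinforcement learning with Sobolev kernels, Hu and Simchi-Levi [11] found that the minimax exponent is governed by two costs: searching the actions at one state, and finding good actions at all states. Our exponent $\rho$ consists of these two regimes, and we claim no priority for it in the unconstrained case. Adaptive contexts need care, since for linear models they are provably harder than fixed ones [12]. With constraints, regression-based methods handle adversarial contexts [13], and give cancellation-free bounds for finitely many actions against randomized benchmarks [14].

To our knowledge, the optimal regret for the problem of [1] has remained open. We determine it for Matérn kernels. Our contributions are the following.

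- We achieve zero time-average violation with regret $\tilde O(T^{\rho}/\xi)$, where $\xi$ is the Slater margin and $\rho$ is given in (4). This is polynomially smaller than both the bound of [1] and $\sqrt{T\gamma_T}$. The number of constraints enters only logarithmically.
- For the regret without cancellation we obtain a new exponent $\rho^+>\rho$, together with a trade-off against the violation without cancellation.
- We prove matching lower bounds for both exponents, for the trade-off, for the factor $1/\xi$, and for the horizon at which zero violation becomes possible.

## II. Problem Formulation

At each step $t\in[T]$, with $T\ge2$ known, we observe a context $z_t\in\mathcal Z$ and select $\theta_t\in\Theta$. The problem associated with a context $z$ is
$$\min_{\theta\in\Theta} f(\theta,z)\quad\text{subject to}\quad g_i(\theta,z)\le0,\ \ i\in[N],$$
and $\theta^*(z)$ denotes a solution. We write $x_t=(\theta_t,z_t)$, $h_0=f$ and $h_i=g_i$.

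**Assumption 1.** The sets $\Theta\subset[0,1]^m$ and $\mathcal Z\subset[0,1]^n$ are compact, with $m,n\ge1$. We put $d=m+n$.

**Assumption 2.** Each $h_i$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k_i$ with $k_i(x,x)\le1$.

In particular, $|h_i|\le1$. Other norm bounds reduce to this case by rescaling.

**Assumption 3.** We observe $y_{i,t}=h_i(x_t)+w_{i,t}$ for $0\le i\le N$. Conditionally on the past and on $x_t$, each $w_{i,t}$ is $\sigma$-sub-Gaussian.

The context $z_t$ may depend on the whole past and on the unknown functions.

**Assumption 4.** There is $\xi\in(0,1]$ such that every $z\in\mathcal Z$ admits $\bar\theta(z)\in\Theta$ with $g_i(\bar\theta(z),z)\le-\xi$ for all $i\in[N]$.

This is the setting of [1]. Our sharp results use one further assumption.

**Assumption 5.** The kernel $k_0$ is Matérn with smoothness $\nu_0>0$. The constraints share a Matérn kernel with smoothness $\nu>0$.

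The Matérn-$\nu$ RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. The RKHS on a subset consists of the restrictions, normed by the smallest norm of an extension [16, Ch. 10].

Throughout, $\delta\in(0,1)$ and $L=\ln(5NT/\delta)$. The constants $c,C>0$ depend only on $m,n,\sigma$ and the kernels, and may change between occurrences.

## III. Performance Metric

As in [1], we measure
$$\mathcal R_T=\sum_{t=1}^T\big(f(x_t)-f(\theta^*(z_t),z_t)\big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(x_t)\Big]^+\Big\|,$$
where $g=(g_i)_{i\in[N]}$. An infeasible step can contribute negatively to $\mathcal R_T$ and hide poor decisions at other steps. We therefore also consider the metrics without cancellation,
$$\mathcal R_T^+=\sum_{t=1}^T\big[f(x_t)-f(\theta^*(z_t),z_t)\big]^+,\qquad \mathcal V_T^+=\max_{i\in[N]}\sum_{t=1}^T[g_i(x_t)]^+ .$$

## IV. Gaussian Process and Local Polynomial Regression

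A *surrogate* for $h_i$ is a sequence of functions $\underline h_{i,t}:\Theta\to[-1,1]$, each computed from the past and from $z_t$. We also write $\underline f_t$ and $\underline g_{i,t}$. Define
$$o_{i,t}=\sup_{\theta\in\Theta}\,[\underline h_{i,t}(\theta)-h_i(\theta,z_t)]^+,\qquad u_{i,t}=[h_i(x_t)-\underline h_{i,t}(\theta_t)]^+ .$$
The surrogate has *error at most $E_i$* if $\sum_{t\le T}(o_{i,t}+u_{i,t})\le E_i$. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

The usual lower confidence bound is a first example. Let $\mu_{i,t}$, $\sigma_{i,t}$ and $\gamma_{i,T}$ be the Gaussian process posterior mean, posterior standard deviation and maximum information gain for noise variance $1+2/T$.

**Lemma 1** ([15, Thm. 2 and Lem. 4]). *Let Assumptions 1–3 hold and let $\beta_i=1+\sigma\sqrt{2(\gamma_{i,T}+1+\ln((N+1)/\delta))}$. With probability at least $1-\delta/(N+1)$, we have $|h_i-\mu_{i,t-1}|\le\beta_i\sigma_{i,t-1}$ everywhere, for all $t\le T$. Moreover, $\sum_t\sigma_{i,t-1}(x_t)\le\sqrt{4(T+2)\gamma_{i,T}}$.*

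Thus $\operatorname{clip}(\mu_{i,t-1}-\beta_i\sigma_{i,t-1})(\cdot,z_t)$ has $o_{i,t}=0$ and error at most $4\beta_i\sqrt{(T+2)\gamma_{i,T}}$.

For Matérn kernels we obtain a smaller error by allowing $o_{i,t}>0$. A parameter $A\ge1$ controls how rarely $o_{i,t}$ is large. For $\Delta\in(0,1]$, let
$$P(\Delta,A)=\max_{1\le q\le\Delta^{-1/\nu}}q^m\min\{q^n,\ A\Delta^{-2}q^{-2\nu}\}.\tag{1}$$
The two entries of the minimum cross at $q_0=(A/\Delta^2)^{1/(2\nu+n)}$. If $A\ge\Delta^{-n/\nu}$, then $q_0\ge\Delta^{-1/\nu}$ and the maximum is at the right endpoint. Otherwise it is at $q_0$ or at that endpoint. Hence
$$P(\Delta,A)=\min\Big\{\Delta^{-d/\nu},\ \max\big\{A\Delta^{-m/\nu},\ (A/\Delta^2)^{d/(2\nu+n)}\big\}\Big\}.\tag{2}$$
The equation $T\Delta^2=P(\Delta,A)$ has a unique solution. It lies in $[T^{-1/2},1]$ and equals
$$\Delta_T(A)=\min\Big\{T^{-\frac{\nu}{2\nu+d}},\ \max\Big\{\Big(\frac AT\Big)^{\frac{\nu}{2\nu+m}},\ \Big(\frac{A^d}{T^{2\nu+n}}\Big)^{\frac1{2(2\nu+n+d)}}\Big\}\Big\}.\tag{3}$$
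Two exponents will matter:
$$\rho(\nu)=\frac{1+\alpha}{2+\alpha},\qquad \alpha=\max\Big\{\frac m\nu,\ \frac{2d}{2\nu+n}\Big\},\tag{4}$$
$$\rho^+(\nu)=\frac{1+\alpha^+}{2+\alpha^+},\qquad \alpha^+=\min\Big\{\frac d\nu,\ \max\Big\{1+\frac m\nu,\ \frac{3d}{2\nu+n}\Big\}\Big\}.$$
By (2), $P(\Delta,1)=\Delta^{-\alpha}$ and $P(\Delta,1/\Delta)=\Delta^{-\alpha^+}$. Therefore
$$T\Delta_T(1)=T^{\rho(\nu)},\qquad T\Delta_T(A)=T/A=T^{\rho^+(\nu)}\ \text{ for }A=T^{1-\rho^+(\nu)}.\tag{5}$$

We now build a surrogate for one function $h$ of smoothness $\nu$, and omit the index $i$. Put $\Delta=\Delta_T(A)$, and let $J\ge0$ be the smallest integer with $2^{-J\nu}\le\Delta$. Dyadic cubes of depth $j$ have side $2^{-j}$, with faces allocated so that they partition the unit cube.

*Context cells.* A dyadic cell of $[0,1]^n$ of depth $j<J$ is *full* once $\lfloor a_j\rfloor$ steps have been assigned to it, where
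$$a_j=T\Delta^24^{j\nu}/A .$$
Cells of depth $J$ are never full. Step $t$ is assigned to the shallowest cell $Z_t\ni z_t$ that is not full. During this step, a point $x=(\theta,z_t)$ is handled by the dyadic cube $Q\subset[0,1]^d$ that contains $x$ and has the depth of $Z_t$.

*Local models.* Let $\phi_Q(x)\in\mathbb R^p$ list the monomials of degree less than $\nu+d/2$, in coordinates mapping $Q$ to the unit cube, divided by $\sqrt p$. Then $\|\phi_Q\|\le1$ on $Q$. For each level $0\le l\le\bar l:=\lceil\log_2T\rceil$, keep an initially empty set of steps $S_{Q,l}$, and put
$$V_{Q,l}=I+\sum_{\tau\in S_{Q,l}}\phi_Q(x_\tau)\phi_Q(x_\tau)^\top,\qquad \hat v_{Q,l}=V_{Q,l}^{-1}\sum_{\tau\in S_{Q,l}}\phi_Q(x_\tau)y_\tau .$$

*Prediction and update.* Let $l_t(x)$ be the largest level $l$ with $\|\phi_Q(x)\|_{V_{Q,l}^{-1}}\le2^{-l}$. Level $0$ always qualifies. With $l=l_t(x)$ and $\beta=C\sqrt L$ for a sufficiently large $C$, set
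$$\underline h_t(\theta)=\operatorname{clip}\big(\hat v_{Q,l}^\top\phi_Q(x)-\beta2^{-l}\big).$$
After evaluating $x_t\in Q$, add $t$ to $S_{Q,\,l_t(x_t)+1}$ if $l_t(x_t)<\bar l$.

**Lemma 2.** *Let $h$ have Matérn-$\nu$ norm at most $1$, and let Assumptions 1 and 3 hold. For any rule generating $x_1,\dots,x_T$, with probability at least $1-\delta/(N+1)$:*

1. *the surrogate has error at most $CL^2\,T\Delta_T(A)$;*
2. *we have $o_t\le C\sqrt L\,\Delta_T(A)$ at all but $CLT/A$ steps.*

The construction draws on local polynomial bandits [17] and adaptive context partitions [18]. The levels come from SupLinUCB [19], whose tolerance of unknown misspecification was observed in [20]. The gain over $\sqrt{T\gamma_T}$ comes from the square summability of local approximation errors, which goes back to [21].

## V. Algorithms and Theoretical Guarantees

Both algorithms first accumulate a reserve of constraint slack and then optimize the objective. They take error bounds $E_i$ for the surrogates as inputs, but not $\xi$. Every minimization needs to be solved only to accuracy $1/T$.

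**Algorithm 1 (primal-dual optimization with a reserve).** Set $E=\max\{1,E_1,\dots,E_N\}$, $U=5E\ln(5NT)$ and $\lambda_{i,1}=1/(NE)$. For $t\in[T]$:

1. Observe $z_t$. If $\sum_{\tau<t}\epsilon_\tau<U$, call $t$ a *reserve step* and put $\varphi_t(\theta,\epsilon)=-\epsilon$. Otherwise put $\varphi_t(\theta,\epsilon)=\underline f_t(\theta)$.
2. **Primal update:** choose $(\theta_t,\epsilon_t)\in\Theta\times[0,1]$ to minimize
$$\varphi_t(\theta,\epsilon)+\sum_{i=1}^N\lambda_{i,t}[\underline g_{i,t}(\theta)+\epsilon]^+ .$$
3. **Dual update:** $\lambda_{i,t+1}=\lambda_{i,t}\big(1+[\underline g_{i,t}(\theta_t)+\epsilon_t]^+/(2E)\big)$.
4. Evaluate at $x_t$ and update the surrogates.

**Remark 1.** Multiplicative prices on nonnegative costs are classical in online resource allocation [22], and they appear in constrained online learning [23]. Here they absorb failures of optimism. The tightening $\epsilon$, which is a constant in [1], is a decision variable. This removes the need to know $\xi$.

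The second algorithm relaxes the optimistic feasible set of [4] by a tolerance $\kappa\ge0$.

**Algorithm 2 (relaxed optimism with a reserve).** Set $U'=T\kappa+1+\sum_{i=1}^NE_i$ and $G_t=\max_{i\in[N]}\underline g_{i,t}$.

1. **Reserve phase:** choose $\theta_t$ to minimize $G_t$, until $\sum_{\tau\le t}G_\tau(\theta_\tau)\le-U'$ for the first time.
2. **Afterwards:** choose $\theta_t$ to minimize $\underline f_t$ over $\{\theta\in\Theta:G_t(\theta)\le\kappa\}$. If this set is empty, minimize $G_t$.

The following deterministic statement applies to all kernels.

**Proposition 1.** *Let Assumptions 1, 2 and 4 hold, and let the surrogates have errors at most $E_0,\dots,E_N$.*

*(a) Alg. 1 satisfies $\mathcal R_T\le E_0+5U/\xi$ and $\mathcal V_T^+\le U$. Moreover, $\mathcal V_t=0$ for $2U/\xi\le t\le T$.*

*(b) Let $B$ be the number of steps with $\max_{i\in[N]}o_{i,t}>\kappa$. Alg. 2 satisfies $\mathcal R_T^+\le E_0+2B+7U'/\xi$ and $\mathcal V_T^+\le U'$. Moreover, $\mathcal V_t=0$ for $3U'/\xi<t\le T$.*

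**Remark 2.** With Lem. 1 and $\kappa=0$, we have $B=0$. For fixed $\xi,\delta,N$, part (b) then gives $\mathcal R_T^+=O(\sum_i\gamma_{i,T}\sqrt T)$. It also gives $\mathcal V_T=0$ for large $T$ under the growth condition of [1]. This recovers the guarantee of [1, Thm. 1] for general kernels, with the stronger regret and without knowledge of $\xi$.

We now state the main results.

**Theorem 1.** *Let Assumptions 1–5 hold. Run Alg. 1 with the surrogates of Lem. 2 for $A=1$. With probability at least $1-\delta$,*
$$\mathcal R_T\le CL^3\Big(T^{\rho(\nu_0)}+\frac{T^{\rho(\nu)}}{\xi}\Big),\qquad \mathcal V_T^+\le CL^3T^{\rho(\nu)},$$
*and $\mathcal V_t=0$ whenever $CL^3T^{\rho(\nu)}/\xi\le t\le T$.*

**Theorem 2.** *Let Assumptions 1–5 hold and let $A\ge1$. Run Alg. 2 with the surrogates of Lem. 2, using parameter $1$ for $f$ and parameter $A$ for the constraints. Let $\kappa$ be the threshold in part 2 of that lemma for the constraints. With probability at least $1-\delta$,*
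$$\mathcal R_T^+\le CNL^2\Big(T^{\rho(\nu_0)}+\frac TA+\frac{T\Delta_T(A)}\xi\Big),\qquad \mathcal V_T^+\le CNL^2\,T\Delta_T(A),$$
*and $\mathcal V_t=0$ whenever $CNL^2T\Delta_T(A)/\xi\le t\le T$.*

*In particular, for fixed $\xi,\delta,N$ and large $T$, the choice $A=T^{1-\rho^+(\nu)}$ gives $\mathcal R_T^+=\tilde O(T^{\rho(\nu_0)}+T^{\rho^+(\nu)})$ and $\mathcal V_T=0$.*

**Theorem 3.** *Let $\Theta=[0,1]^m$, $\mathcal Z=[0,1]^n$ and $N=1$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. There is $c>0$ with the following property. Fix $T\ge2$, $A\ge1$, $\xi\in(0,c]$ and any algorithm. Each event below has probability at least $1/4$ on some instance that satisfies Assumptions 1–5 and has a deterministic context sequence.*

*(a) $\mathcal R_T\ge cT^{\rho(\nu_0)}$.*

*(b) Either $\mathcal R_T^+\ge cT/A$, or*
$$\min\{\mathcal V_T^+,\ \mathcal V_T+\xi\mathcal R_T^+\}\ge cT\Delta_T(A).$$
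*For $A=1$, this instance also has $\mathcal R_T=\mathcal R_T^+$.*

*(c) $\mathcal V_T>0$, provided that $\xi\le cT^{\rho(\nu)-1}$. In this part, $\mathcal Z$ is replaced by a finite subset.*

***Proof Sketch.*** Capping the number of steps per cell turns square-summable approximation errors into a small total error over time. It also makes large errors rare. Alg. 1 needs only the first property, while Alg. 2 needs both. For the lower bounds, we hide a cheap feasible point in about one of every $A$ contexts. An algorithm that cannot identify these contexts must either forgo the cheap points or violate the constraint elsewhere. Complete proofs are in the Appendix.

**Remark 3.** Consider guarantees with $\delta<1/4$. Thm. 3 shows that the following are optimal up to logarithms.

- *The regret in Thm. 1.* If $T^{\rho(\nu)-1}\le\xi\le c$ and $\mathcal V_T=0$ is required, parts (a) and (b) with $A=1$ force regret of order $T^{\rho(\nu_0)}+T^{\rho(\nu)}/\xi$.
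- *The required horizon.* By (c), zero violation cannot be guaranteed before $T$ is of order $\xi^{-1/(1-\rho(\nu))}$.
- *The trade-off in Thm. 2.* By (b), guaranteeing $\mathcal R_T^+<cT/A$ forces $\mathcal V_T^+\ge cT\Delta_T(A)$. Thm. 2 matches this whenever $T/A$ is the leading term of its regret.
- *The exponent $\rho^+$.* By (a), (b) and (5), requiring $\mathcal V_T=0$ forces $\mathcal R_T^+$ of order $T^{\rho(\nu_0)}+T^{\rho^+(\nu)}$.

We always have $\alpha<\alpha^+\le d/\nu$, and the last inequality is strict exactly when $n>\nu$. The value $d/\nu$ corresponds to the rate $\sqrt{T\gamma_T}$. Tab. I compares the exponents. Its example has the dimensions of the reactor problem in [1].

**Table I.** Regret exponents for $\nu_0=\nu$ and fixed $\xi$.

| Bound | Exponent of $T$ | $m=2,\ n=4,\ \nu=5/2$ |
|---|---|---|
| $\mathcal R_T$ in [1] | $\frac{2\nu+3d}{4\nu+2d}$, if $\nu>d/2$ | not applicable |
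| Reference rate $\sqrt{T\gamma_T}$ | $\frac{\nu+d}{2\nu+d}$ | $17/22$ |
| $\mathcal R_T^+$ in Thm. 2 (optimal) | $\rho^+(\nu)$ | $3/4$ |
| $\mathcal R_T$ in Thm. 1 (optimal) | $\rho(\nu)$ | $7/10$ |

## VI. Conclusion

We determined, up to logarithms, the minimax regret of contextual Bayesian optimization with zero time-average violation, for Matérn kernels of every smoothness. Unknown constraints cost $T^{\rho}/\xi$ in the usual regret. At a fixed margin, they cost the polynomially larger $T^{\rho^+}$ in the regret without cancellation. For general kernels we strengthened the metrics of [1], but not its rate in $T$. The exact logarithmic factors and the dependence on $N$ in Thm. 2 remain open.

## Appendix

### A. Bound the Surrogate Error

Let $s=\nu+d/2$. Extend $h$ to $\mathbb R^d$ with the same RKHS norm, so that $|h|\le1$ and $\|h\|_{H^s}\le C$. Let $\varepsilon_Q$ be the uniform distance on $Q$ from $h$ to the polynomials of degree less than $s$.

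**Lemma 3.** *There is a constant $C_0$ such that $\sum_{Q\text{ of depth }j}\varepsilon_Q^2\le C_0^24^{-j\nu}$ for every $j$.*

*Proof.* For integer $s$, let $|h|_{s,Q}^2=\int_Q|\nabla^sh|^2$. For $s=k+\vartheta$ with $k$ an integer and $0<\vartheta<1$, let
$$|h|_{s,Q}^2=\int_Q\int_Q\frac{|\nabla^kh(x)-\nabla^kh(x')|^2}{|x-x'|^{d+2\vartheta}}\,dx\,dx'.$$
On the unit cube, the $H^s$ distance from a function to the polynomials of degree less than $s$ is at most a constant times this seminorm. This is the Bramble–Hilbert lemma, which holds for integer and fractional orders [24]. Since $s>d/2$, Sobolev embedding gives the same bound for the uniform distance.

Rescaling yields $\varepsilon_Q\le C2^{-j(s-d/2)}|h|_{s,Q}$. The cubes are disjoint, so $\sum_Q|h|_{s,Q}^2\le|h|_{s,\mathbb R^d}^2\le C$. ∎

**Lemma 4.** *Let $D=2p\ln(1+T)$. We always have $|S_{Q,l}|\le D4^l$. With probability at least $1-\delta/(N+1)$, for every $t$ and every $x=(\theta,z_t)$, with its cube $Q$ and level $l=l_t(x)$,*
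$$|\hat v_{Q,l}^\top\phi_Q(x)-h(x)|\le\beta2^{-l}+(1+\sqrt D)\varepsilon_Q .$$

*Proof.* By the maximality of $l_t(x_t)$, each insertion into $S_{Q,l}$ multiplies $\det V_{Q,l}$ by more than $1+4^{-l}$. The size bound follows from $\det V_{Q,l}\le(1+T)^p$ and $\ln(1+4^{-l})\ge4^{-l}/2$.

Let $v^\top\phi_Q$ be a best polynomial approximation of $h$ on $Q$. It is bounded by $2$ on $Q$, so $\|v\|\le C$ by equivalence of norms on polynomials.

Let $\Phi$ have rows $\phi_Q(x_\tau)^\top$ for $\tau\in S_{Q,l}$, and let $V=V_{Q,l}$. Write the corresponding observations as $\Phi v+\zeta+w$, where $w$ is the noise and $\|\zeta\|_\infty\le\varepsilon_Q$. Then
$$\hat v_{Q,l}-v=V^{-1}(\Phi^\top w-v+\Phi^\top\zeta).$$

Membership of a step in $S_{Q,l}$ is determined before its noise is drawn. The self-normalized bound [25, Thm. 1] therefore gives, with probability at least $1-\delta'$ and at all times,
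$$\|\Phi^\top w\|_{V^{-1}}^2\le2\sigma^2\ln\big(\sqrt{\det V}/\delta'\big).$$
Since $2^J\le2T^{1/(2\nu)}$, the number of pairs $(Q,l)$ is polynomial in $T$. A union bound gives $\|\Phi^\top w-v\|_{V^{-1}}\le\beta$ for all of them.

Next, $\Phi V^{-1}\Phi^\top\preceq I$ implies $\|\Phi^\top\zeta\|_{V^{-1}}\le\|\zeta\|\le\sqrt D\,2^l\varepsilon_Q$. By Cauchy–Schwarz and $\|\phi_Q(x)\|_{V^{-1}}\le2^{-l}$,
$$|(\hat v_{Q,l}-v)^\top\phi_Q(x)|\le\beta2^{-l}+\sqrt D\,\varepsilon_Q.$$
Adding the approximation error at $x$ completes the proof. ∎

*Proof of Lem. 2.* For a context cell $Z$, let $\varepsilon(Z)$ be the largest $\varepsilon_Q$ among the dyadic cubes whose context projection is $Z$. Write $l_t=l_t(x_t)$. Since $|h|\le1$, clipping increases neither one-sided error. Lem. 4 thus gives
$$o_t\le(1+\sqrt D)\varepsilon(Z_t),\qquad u_t\le2\beta2^{-l_t}+(1+\sqrt D)\varepsilon(Z_t).\tag{6}$$

We first bound the approximation terms. At depth $J$, Lem. 3 gives $\varepsilon(Z_t)\le C_0\Delta$. At depth $j<J$, each cell receives at most $a_j$ steps, so
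$$\sum_{t:\,Z_t\text{ has depth }j}\varepsilon(Z_t)^2\le a_jC_0^24^{-j\nu}=C_0^2T\Delta^2/A .$$
Thus $\varepsilon(Z_t)>C_0\Delta$ at no more than $JT/A$ steps. Since $J,D\le CL$, this proves part 2. By Cauchy–Schwarz we also get
$$\sum_t\varepsilon(Z_t)\le C_0\sqrt{J+1}\;T\Delta.\tag{7}$$

We next count the cubes in use. Let $1\le j\le J$ and $q=2^{j-1}$, so that $1\le q\le\Delta^{-1/\nu}$. When a cell of depth $j$ receives a step, its parent is full. The parent then contains the contexts of at least $\lfloor a_{j-1}\rfloor+1>a_{j-1}$ steps. The number of such parents is therefore at most
$$\min\{q^n,\ T/a_{j-1}\}=\min\{q^n,\ A\Delta^{-2}q^{-2\nu}\}.$$
Each parent accounts for $2^n(2q)^m$ cubes of depth $j$. By (1), at most $2^dP(\Delta,A)=2^dT\Delta^2$ cubes of depth $j$ are used. The total over all depths is at most $CLT\Delta^2$.

Within one cube, the steps with $l_t=l<\bar l$ enter $S_{Q,l+1}$, so they contribute at most $4D$ to $\sum_t4^{-l_t}$. Those with $l_t=\bar l$ contribute at most $1$. Hence
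$$\sum_t4^{-l_t}\le(4D\bar l+1)\,CLT\Delta^2\le CL^3T\Delta^2,$$
and Cauchy–Schwarz gives $\sum_t2^{-l_t}\le CL^{3/2}T\Delta$. Together with (6) and (7), this proves part 1. ∎

### B. Bound Cumulative Regret and Violation

*Proof of Prop. 1(a).* Put $\Lambda_t=\sum_i\lambda_{i,t}$ and $c_{i,t}=[\underline g_{i,t}(\theta_t)+\epsilon_t]^+\in[0,2]$. The dual update gives
$$\sum_i\lambda_{i,t}c_{i,t}=2E(\Lambda_{t+1}-\Lambda_t).$$

In a reserve step, compare the primal solution with $(\bar\theta(z_t),\xi)$ and put $\ell_t=\xi-\epsilon_t$. In any other step, compare it with $(\theta^*(z_t),0)$ and put $\ell_t=\underline f_t(\theta_t)-\underline f_t(\theta^*(z_t))$. In both cases, the comparison point has $[\underline g_{i,t}(\theta)+\epsilon]^+\le o_{i,t}$. Hence
$$\ell_t+2E(\Lambda_{t+1}-\Lambda_t)\le\sum_i\lambda_{i,t}o_{i,t}+1/T .$$
The multipliers are nondecreasing, so $\sum_{\tau\le t}\lambda_{i,\tau}o_{i,\tau}\le E\lambda_{i,t+1}$. Summing over time and using $E\Lambda_1=1$ gives
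$$\sum_{\tau\le t}\ell_\tau+E\Lambda_{t+1}\le3\qquad\text{for all }t\le T.\tag{8}$$

Since $\ell_\tau\ge-2$, we obtain $E\Lambda_{T+1}\le5T$, and so $\lambda_{i,T+1}/\lambda_{i,1}\le5NT$. The inequality $\ln(1+x)\ge x/2$ on $[0,1]$ then gives $\sum_tc_{i,t}\le4E\ln(5NT)$. Therefore
$$\sum_{t\le T}[g_i(x_t)+\epsilon_t]^+\le\sum_{t\le T}(c_{i,t}+u_{i,t})\le U.\tag{9}$$
In particular, $\mathcal V_T^+\le U$.

The reserve steps form an initial segment $1,\dots,t_1$, and $\sum_{t\le t_1}\epsilon_t\le U+1$. By (8) at $t=t_1$ and $U>8$,
$$\xi t_1\le U+4<2U.$$
If $t\ge2U/\xi$, then $t$ is not a reserve step, so $\sum_{\tau\le t}\epsilon_\tau\ge U$. Now (9) gives $\sum_{\tau\le t}g_i(x_\tau)\le0$.

Finally, the regret of a reserve step is at most $2$. That of any other step is at most $\ell_t+o_{0,t}+u_{0,t}$. Since $\ell_t\ge-1$ in reserve steps, (8) gives $\sum_{t>t_1}\ell_t\le3+t_1$. Thus
$$\mathcal R_T\le E_0+3+3t_1\le E_0+(3U+15)/\xi\le E_0+5U/\xi.\qquad∎$$

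*Proof of Prop. 1(b).* Put $o_t=\max_{i\in[N]}o_{i,t}$, $u_t=\max_{i\in[N]}u_{i,t}$ and $\bar E=\sum_{i=1}^NE_i$. Then $\sum_t(o_t+u_t)\le\bar E$.

Whenever $G_t$ is minimized, comparison with $\bar\theta(z_t)$ gives
$$G_t(\theta_t)\le-\xi+o_t+1/T.\tag{10}$$
Consequently, at every step,
$$G_t(\theta_t)\le\kappa+o_t+1/T,\qquad g_i(x_t)\le G_t(\theta_t)+u_t.\tag{11}$$
This gives $\mathcal V_T^+\le U'$.

Let $t_1\le T$ be the length of the reserve phase. Since $G_t\ge-1$, we have $\sum_{t\le t_1}G_t(\theta_t)\ge-U'-1$. With (10), this yields $\xi t_1\le U'+\bar E+2\le3U'$. If $3U'/\xi<t\le T$, the stopping condition was therefore met at $t_1<t$. By (11),
$$\sum_{\tau\le t}g_i(x_\tau)\le-U'+T\kappa+\bar E+1=0 .$$

If $t>t_1$ and $o_t\le\kappa$, then $G_t(\theta^*(z_t))\le\kappa$. The regret of such a step is at most $o_{0,t}+u_{0,t}+1/T$. Every other step has regret at most $2$. Hence
$$\mathcal R_T^+\le E_0+1+2B+2t_1\le E_0+2B+7U'/\xi.\qquad∎$$

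### C. Proof of Thms. 1 and 2

Apply Lem. 2 to all $N+1$ functions, with smoothness $\nu_0$ for $f$, and take a union bound. By (5), we may take $E_0=CL^2T^{\rho(\nu_0)}$.

For Thm. 1, we have $E_i=CL^2T^{\rho(\nu)}$ for $i\in[N]$, so $U\le CL^3T^{\rho(\nu)}$. Prop. 1(a) gives the result.

For Thm. 2, we have $E_i=CL^2T\Delta_T(A)$, $B\le CNLT/A$ and $U'\le CNL^2T\Delta_T(A)$. Prop. 1(b) gives the bounds, and the last claim follows from (5). ∎

### D. Proof of Thm. 3

We use bump functions and a change of measure, as in [26], but only some of the contexts carry a bump.

*Parameters.* Let $\Delta=\Delta_T(A)$, let $q$ attain the maximum in (1), and put $M_0=\min\{q^n,A\Delta^{-2}q^{-2\nu}\}$. Then $q^mM_0=T\Delta^2$ and $1\le M_0\le T$. Define
$$a=\lfloor\min\{A,M_0\}\rfloor,\qquad \Gamma=\lfloor M_0/a\rfloor,\qquad M=a\Gamma .$$
We have $M_0/2\le M\le M_0$. Since $q\le\Delta^{-1/\nu}$,
$$\Gamma\le2\max\{1,M_0/A\}\le2\Delta^{-2}q^{-2\nu}.\tag{12}$$

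Use open grid cubes of side $\eta=1/(40\lceil q\rceil)$. The set $[0,1/5]\times[0,1]^{m-1}$ contains $K=\eta^{-m}/5\ge8q^m$ parameter cubes. Choose $M$ context cubes, with centers $z^1,\dots,z^M$, and divide them into $\Gamma$ groups of size $a$.

Present each center $r=\lfloor T/M\rfloor$ times during the first $T'=Mr\ge T/2$ steps, and present $z^1$ afterwards. Note that
$$\frac rK\le\frac{2T}{8M_0q^m}=\frac1{4\Delta^2}.\tag{13}$$

*Holes.* A configuration $\omega$ selects, in every group, one context cube and one of the $K$ parameter cubes. We call their product a *hole*. Fix a smooth $\psi$ with compact support in $(-1/2,1/2)^d$ and $0\le\psi\le1=\psi(0)$. For a small constant $c_1\le\sigma/4$, put $\Delta'=c_1\Delta$ and
$$b_\omega(x)=\Delta'\sum_{\text{hole centers }x^\circ}\psi\big((x-x^\circ)/\eta\big).$$
The supports are disjoint, so $\|b_\omega\|_{H^k}\le C\Delta'\sqrt\Gamma\,\eta^{d/2-k}$ for $k=0$ and for $k=\lceil s\rceil$. Interpolation between these two orders and (12) give
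$$\|b_\omega\|_{H^s}\le C\Delta'\sqrt\Gamma\,\eta^{-\nu}\le Cc_1 .$$
Every fixed smooth function on the cube has finite RKHS norm. All functions below therefore have norm at most $1$ once the constants $c_1,c_2,c$ are small enough.

Call a step *cheap* if the first coordinate of $\theta_t$ is at most $2/5$. Among the first $T'$ steps:

- let $W_1$ count the steps that are not cheap although their context has a hole;
- let $W_2$ count the cheap steps with $x_t$ outside all holes.

**Lemma 5.** *Suppose that one observed function is a fixed function minus $b_\omega$, and that the other does not depend on $\omega$. For every algorithm, some $\omega$ satisfies $\mathbb P(AW_1+W_2\ge T/8)\ge1/4$.*

*Proof.* We consider only the first $T'$ steps. Fix one group, and fix the holes of all other groups. For a context $j$ of this group, let $F_j$ count its cheap steps. Let $H_{j,k}\le F_j$ count its steps in parameter cube $k$. Define
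$$Y_{j,k}=\frac{r-F_j}{r}+\frac{\sum_{j'}F_{j'}-H_{j,k}}{ar}\in[0,2],$$
where $j'$ ranges over the group. Since $\sum_{j,k}H_{j,k}\le ar$, the average of $Y_{j,k}$ over the $aK$ pairs is at least $1-1/K\ge7/8$ on every trajectory.

Let $\mathbb P_{j,k}$ be the law of the trajectory when this group has hole $(j,k)$, and let $\mathbb P_0$ be the law when it has no hole. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,k})\le\frac{\Delta'^2}{2\sigma^2}\,\mathbb E_0H_{j,k}.$$
By (13), the average divergence is at most $c_1^2/(8\sigma^2)\le1/128$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/16$. The average of $\mathbb E_{j,k}Y_{j,k}$ is therefore at least $7/8-2/16=3/4$.

Let $Y$ be the mean, over the groups, of $Y_{j,k}$ evaluated at the group's true hole. Then $Y=(aW_1+W_2)/T'$. Averaging over a uniform $\omega$ shows that some $\omega$ has $\mathbb EY\ge3/4$. Since $Y\le2$, this implies $\mathbb P(Y\ge1/4)\ge2/7$. The claim follows from $a\le A$ and $T'\ge T/2$. ∎

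When $A=1$, every presented context has a hole. In that case $W_1+W_2$ is the number of steps $t\le T'$ with $x_t$ outside the holes.

*Part (a).* Use the construction with $A=1$ and smoothness $\nu_0$. Take $f=-b_\omega$ and $g\equiv-\xi$. Every step has nonnegative regret, and each step outside the holes has regret $\Delta'$. On the event of Lem. 5, $\mathcal R_T\ge\Delta'T/8$. Now apply (5).

*Part (b).* Let $\theta^{(1)}$ be the first coordinate of $\theta$. For $k=1,\dots,4$, fix a smooth function $\chi_k$ of $\theta^{(1)}$ with values in $[0,1]$, equal to $0$ for $\theta^{(1)}\le k/5$ and to $1$ for $\theta^{(1)}\ge(k+1)/5$. With a small constant $c_2\le1$, take
$$f=c_2(\chi_1+\chi_3),\qquad g=\Delta'(1-\chi_2)-b_\omega-\xi\chi_4 .$$
We record three values.

- At $\theta^{(1)}=1$ we have $g=-\xi$, so Assumption 4 holds.
- At $\theta^{(1)}=3/5$ we have $(f,g)=(c_2,0)$, so every optimal value is at most $c_2$.
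- At the center of a hole we have $(f,g)=(0,0)$, so the optimal value at its context is $0$.

Since $f\ge0$, the last fact shows that $\mathcal R_T=\mathcal R_T^+$ when $A=1$.

Each step counted by $W_1$ has $f\ge c_2$ and optimal value $0$. Hence $\mathcal R_T^+\ge c_2W_1$.

Each step counted by $W_2$ has $g=\Delta'$. Hence $\mathcal V_T^+\ge\Delta'W_2$.

The function $g$ is negative only where $\theta^{(1)}>4/5$. There $g\ge-\xi$ and $f=2c_2$, so at most $\mathcal R_T^+/c_2$ steps lie in that region. Therefore
$$\mathcal V_T\ge\sum_tg(x_t)\ge\Delta'W_2-\xi\mathcal R_T^+/c_2 .$$

On the event of Lem. 5, either $W_1\ge T/(16A)$ or $W_2\ge T/16$. These give the two alternatives in (b).

*Part (c).* Take $A=1$, $\mathcal Z=\{z^1,\dots,z^M\}$, $f=0$ and $g=\frac{15}{16}\Delta'-b_\omega$. By (5), the hole centers give the Slater margin $\Delta'/16=c_1T^{\rho(\nu)-1}/16$. This is at least $\xi$ when $c\le c_1/16$. On the event of Lem. 5,
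$$\sum_tg(x_t)\ge\Delta'(W_1+W_2)-\Delta'T/16\ge\Delta'T/16>0.\qquad∎$$
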